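# The Integrality Gap of Shift Scheduling with Context-Free Grammar Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single context-free grammar constraint has an integral linearization. We ask how large the integrality gap becomes when many copies of the constraint are coupled by staffing demands. For every fixed grammar, we prove that the minimum number of employees in Dantzig's covering model is within a constant factor of its linear relaxation. The factor depends on the grammar, but not on the horizon $n$ or the demands. The proof describes, up to bounded unions, the sets of positions at which one word can carry a given letter. This description also classifies the workforce needed to staff an activity in every period where that is possible. Along residue classes of $n$, it is bounded, linear, or of the order of one of the functions $\log n,\log^*n,\log^{**}n,\dots$, and all these orders occur. With period-dependent wages, in contrast, one fixed grammar has gap $\Theta(\log n)$.

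**Keywords:** grammar constraints, shift scheduling, integrality gap

## 1 Introduction

Pesant, Quimper, Rousseau and Sellmann [11] showed that the linearization of a context-free grammar constraint has only integer extreme points. They deduced that the grammar-based model of shift scheduling is equivalent to Dantzig's set covering model [6]. A compact model with the same linear bound was developed in [5]. These results identify the bound, but leave open how far it can be from the integer optimum. The general guarantee for set multicover is a factor $O(\log n)$ for $n$ periods [12]. Constant guarantees are known when shifts consist of boundedly many intervals [3, 8], a condition that even very small grammars violate.

We prove a constant guarantee for every fixed context-free grammar. The objective is the number of employees, overstaffing is allowed, and the grammar is the only restriction on shifts. Sections 2–4 establish a structure theorem for context-free languages. Section 5 derives the guarantee, classifies the cost of round-the-clock service, and shows that the guarantee fails for period-dependent wages.

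## 2 Basic Concepts

Let $G$ be a grammar in Chomsky Normal Form over an alphabet $\Sigma$, and let $L_n$ be its set of words of length $n$. Fix a letter $a\in\Sigma$.

*Remark 1.* Constants, including those in $O(\cdot)$, may depend on $G$ but on nothing else. Intervals are sets of integers, and the *dyadic* intervals are the sets $[2^h,2^{h+1})$. All families of sets are closed under taking subsets. For a family $\mathcal F$, we write $\rho_{\mathcal F}(S)$ for the least number of its members whose union is $S$.

**Definition 1 (Coverable and Uniform Sets).** *A set $S\subseteq[1,n]$ is* coverable *if some word of $L_n$ has the letter $a$ at every position of $S$. The family of these sets is $\mathcal C$. Given a modulus $q$, a set $S$ is* uniform *if it lies in one residue class modulo $q$ and every set of at most $|S|$ integers of that class in $[\min S,\max S]$ is coverable.*

**Definition 2 (Schreier-Type Families).** *The family $\mathcal F_0$ consists of the sets of at most one positive integer, and $\mathcal F_1$ of the subsets of dyadic intervals. Writing $\rho_j$ for $\rho_{\mathcal F_j}$, we set*
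$$\mathcal F_{j+2}=\{S:\ S\subseteq[2^h,\infty)\text{ and }\rho_j(S)\le 2^h\text{ for some }h\ge0\}.$$
*The family $\mathcal F_\infty$ consists of all finite sets of positive integers.*

We have $\mathcal F_0\subseteq\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$. Every nonempty $S\in\mathcal F_{j+2}$ satisfies $\rho_j(S)\le\min S$. Conversely, for an integer $c$,
$$\rho_j(S)\le c\min S\quad\Longrightarrow\quad\rho_{j+2}(S)\le2c.\tag{1}$$

*Example 1.* Let $a=1$ denote work. The grammar $X\to0X1\mid X0\mid\varepsilon$ requires one initial period of preparation for each period of work. A nonempty $S\subseteq[1,n]$ is coverable exactly when $|S|<\min S$.

The $\mathcal F_j$ are variants of the families of Schreier [13] and of Alspach and Argyros [1]. For those families, arbitrary unions can be replaced by successive ones [2]. We need a rough analogue.

**Lemma 1.** *If $1\le j<\infty$ and $\rho_j(S)\le t$, then $S$ can be cut at powers of two into at most $4t$ successive members of $\mathcal F_j$.*

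*Proof.* This is clear for $j=1$. Otherwise write $S=T_1\cup\dots\cup T_t$ with $T_l\subseteq[2^{h_l},\infty)$ and $\rho_{j-2}(T_l)\le2^{h_l}$. Let $B_h=\sum_{l:\,h_l\le h}2^{h_l}$, and call $h$ *busy* if $B_h\ge2^h$. Every $h_l$ is busy. Since $\sum_hB_h2^{-h}=2t$, at most $2t$ indices are busy. The dyadic interval of each busy index belongs to $\mathcal F_j$.

Now take a maximal run of other indices, starting at $h$. The part of $S$ in its dyadic intervals has $\rho_{j-2}\le B_h<2^h$, so it belongs to $\mathcal F_j$. If this part is nonempty, the run follows a busy index. Hence there are at most $2t$ such parts. □

## 3 Decomposition of Context-Free Grammar Constraints

A *pump* is a nontrivial derivation $X\Rightarrow^*uXv$ with terminal words $u$ and $v$, its left and right *sides*. Length sets of context-free languages are ultimately periodic [10]. We can therefore choose a constant $p$ such that, for every non-terminal $A$:

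- for $m\ge p$, $A$ derives a word of length $m$ if and only if it derives one of length $m+p$;
- if $A$ has a pump with empty left side, then it has such a pump whose right side has length $p$, and likewise with the sides exchanged.

Fix the residue of $n$ and a second residue $r$ modulo $p$. We refine $G$ by recording residues of positions. The non-terminals become triples $(A,x,y)$ with $x,y\in\mathbb Z_p$, and the start symbol gets the residues $0,n$. A production $A\to BC$ gives all productions $(A,x,y)\to(B,x,z)(C,z,y)$. A production $A\to b$ gives $(A,x,x+1)\to b$, where we write $\bullet$ for $b$ if $b=a$ and $x+1\equiv r$. Useless non-terminals are deleted. There are finitely many refined grammars, and we work in one of them. Both sides of its pumps have lengths divisible by $p$.

An interval $(x,y]$ *suits* a non-terminal $X$ if its endpoints have the residues of $X$. We say that $X$ *realizes* $T$ on such an interval if it derives a word that fills the interval and has $\bullet$ at all positions of $T$. The symbol $\bullet$ itself realizes $\{i\}$ on $(i-1,i]$ for $i\equiv r$. For each $X$, fix a derivation of some $uXv$ from the start symbol, and call $(|u|,n-|v|]$ the *root interval* of $X$. Every set that $X$ realizes on its root interval is coverable.

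A *component* is a class of non-terminals that are reachable from each other.

**Definition 3 (Elasticity and Carrying).** *A non-terminal $X$ is* right-elastic *if there are $\ell,m$ such that, for every $t\ge0$, it has a pump with side lengths $\ell$ and $m+tp$. It* carries *$Y$ on the right if $X\Rightarrow^*\alpha X\beta Y\gamma$, where $Y$ is a non-terminal or $\bullet$. The left versions are symmetric.*

Both notions depend only on components. By the choice of $p$, $X$ is right-elastic in each of two situations, which have mirror images:

- **(E1)** $X$ carries on the right a non-terminal that derives a word of length at least $p$.
- **(E2)** $X$ has a pump with empty left side.

**Lemma 2.** *Let $X$ be right-elastic. The following hold for a suitable constant $c$, and their mirror images hold for left-elastic $X$.*

*(a) Let $X\Rightarrow^*u_lXv_l$, $1\le l\le t$, be pumps, and let $(x,y]$ suit $X$. Suppose that $s_1,\dots,s_t$ are congruent to $s_{t+1}:=y$ modulo $p$, with*
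$$s_1\ge x+\textstyle\sum_l|u_l|+c(t+1)\qquad\text{and}\qquad s_l+|v_l|+c\le s_{l+1}.$$
*Then $X$ derives a word on $(x,y]$ in which each $v_l$ starts at position $s_l+1$.*

*(b) Let $X$ carry $Y$ on the right. If $Y$ realizes $T_l$ on $(x_l,y_l]$ for $1\le l\le t$, and $y_l+c\le x_{l+1}$ for $l<t$, then $X$ realizes $\bigcup_lT_l$ on every suitable $(x,y]$ with $x\le x_1-ct$ and $y\ge y_t+c$.*

*Proof.* For (a), start from a fixed word of $X$. Wrap around it, alternately, $t+1$ elastic pumps and the $t$ given pumps. The left sides have total length $\sum_l|u_l|+(t+1)\ell$, whichever elastic pumps we choose. The gaps to be filled before, between and after the $v_l$ have lengths divisible by $p$, and at least $m$ if $c$ is large. Choose the elastic pumps to fill them exactly.

For (b), substitute the words of $Y$ into a fixed derivation $X\Rightarrow^*uXvYv'$, apply (a), and enlarge $c$. □

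**Definition 4 (Towers).** *A* tower *is a sequence $X_k,\dots,X_1,X_0=\bullet$ with $k\ge1$, in which each $X_h$ carries $X_{h-1}$ on a specified side.*

- *It is* rigid *if $k=1$ and $X_1$ is not elastic on its side.*
- *It is* critical *if it is not rigid, all its sides are right, and no non-terminal in the components of $X_1,\dots,X_k$ has a pump with empty left side and a $\bullet$ on its right side.*
- *Otherwise it is* free.

*The* order *of a critical tower is $2k$ if $X_1$ is right-elastic, and $2k-1$ otherwise.*

For $h\ge2$, the non-terminal $X_{h-1}$ derives arbitrarily long words, so $X_h$ is elastic on its side by (E1). We treat the three kinds of towers in turn. Let
$$R=\{i:\ i\equiv r\ (\mathrm{mod}\ p),\ i_0\le i\le\lceil n/2\rceil\},$$
where $i_0$ is a sufficiently large constant. In particular, $n$ is large whenever $R$ is nonempty.

**Lemma 3.** *If there is a free tower, then $R$ is a union of $O(1)$ coverable sets.*

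*Proof.* Either some side of the tower is left, which gives a pump $\pi$ with $\bullet$ on its left side, or there is a pump $\pi$ with empty left side and $\bullet$ on its right side. Its $t$-th power $\pi^t$ contains a $t$-term arithmetic progression of symbols $\bullet$, with constant difference $\Delta$. Only $O(1)$ letters precede the first term.

The non-terminal of $\pi$ is elastic on the side of this progression, except possibly when it is $X_1$ and $k\ge2$. In that case, complete $\pi^t$ with a fixed word of $X_1$ and substitute the result into a fixed derivation in which $X_2$ carries $X_1$.

In all cases we get a pump of length $O(t)$ at a fixed non-terminal that is elastic on the side of the progression. Still only $O(1)$ letters of the pump precede the first term. Apply Lemma 2(a) or its mirror image to this one pump on the root interval. For a small constant $\delta>0$, it follows that every progression in $R$ with difference $\Delta$ and at most $\delta n$ terms is coverable. A bounded number of these cover $R$. □

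**Lemma 4.** *If there is a critical tower of order $j$, then every member of $\mathcal F_j$ contained in $R$ is a union of $O(1)$ coverable sets.*

*Proof.* Put $j_h=j-2(k-h)$ and $\epsilon=1/(4k)$. We show by induction on $h$ that every $S\in\mathcal F_{j_h}$ contained in $R$ is a union of $O(1)$ sets $T$, each realized by $X_h$ on some $(x,y]$ with
$$x\ge(1-h\epsilon)\min T,\qquad y\le(1+h\epsilon)\max T.\tag{2}$$
Below, $\delta$ is a sufficiently small constant, chosen before $i_0$.

If $j_1=1$, the base case concerns a set $S$ in a dyadic interval. Iterating a pump of $X_1$ that contains $\bullet$ realizes any $t$-term progression in $R$ with a certain constant difference. The interval used extends $O(t)$ beyond the progression. Cover $S$ by $O(1)$ such progressions with $t\le\delta\min S$.

If $j_1=2$, then $|S|\le\min S$. Split $S$ into $O(1)$ sets of size at most $\delta\min S$ whose elements are more than $c$ apart, and apply Lemma 2(b) with $Y=\bullet$.

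For the step from $h$ to $h+1$, Lemma 1 cuts $S$ at powers of two into at most $4\min S$ members of $\mathcal F_{j_h}$. Treat the dyadic intervals of even and odd index separately, and split each member by the induction hypothesis. By taking one part from each member and then forming groups, we write $S$ as a union of $O(1)$ sets $T_1\cup\dots\cup T_t$ such that:

- $t\le\delta\min S$ and $\min T_{l+1}>2\max T_l$;
- $X_h$ realizes each $T_l$ as in (2).

The intervals of $T_l$ and $T_{l+1}$ are at least $(\frac32-\frac54)\max T_l\ge i_0/4$ apart. Thus Lemma 2(b) applies. It extends the overall interval by $O(t)$ on the left and $O(1)$ on the right, which gives (2) for $h+1$.

Since the tower is not rigid, level $k$ uses Lemma 2(b). That lemma also allows every larger suitable interval, and by (2) the root interval of $X_k$ is one. □

**Lemma 5.** *There is a constant multiple $q$ of $p$ with the following property. In a parse tree of a word of $L_n$, take a downward path with labels in one component $K$ that is not left-elastic. Then every set $S$ of $\bullet$-positions in the subtrees hanging on its left is a union of $O(1)$ uniform sets. The mirror image also holds.*

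*Proof.* We encode such paths as walks in a directed multigraph, with each arc labeled by a vector (left length, right length). For $X,Y\in K$:

- A production $X\to BY$ and a word $u$ of $B$ give an arc from $X$ to $Y$ with vector $(|u|,0)$. By (E1), $|u|<p$.
- A production $X\to YB$ and a length $m<2p$ of a word of $B$ give a two-arc path from $X$ to $Y$ with total vector $(0,m)$. If $m\ge p$, its new middle vertex gets a loop with vector $(0,p)$.

This graph is finite and strongly connected. Every walk between vertices of $K$ corresponds to a derivation with the indicated left words and total right length.

Let $N$ be the number of simple cycles. Let $D$ be a common multiple of their nonzero left lengths and of the nonzero determinants of pairs of their vectors. For each arc $e$ of the first kind, fix a closed walk $\omega$ that starts with $e$, visits all vertices, and has both coordinates divisible by $D$. Choose $q$ divisible by $p$ and by the left lengths of all these walks, over all components, all refined grammars and their mirror images.

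Split $S$ by residue modulo $q$, by the arc $e$ that produces the position, and by the offset in the word of $e$. We may then assume that these agree on $S=\{s_0<\dots<s_m\}$. We may also assume that $m$ is large, because coverable singletons are uniform.

Let $W$ be the closed walk from the use of $e$ for $s_0$ to just before its use for $s_m$. Its left length is $L=s_m-s_0\ge m$. Replacing $W$ by any closed walk with the same starting vertex and the same vector gives another word of $L_n$. That word has $\bullet$ at $s_m$, and at $s_0+z$ whenever the new walk uses $e$ after left length $z$.

Decompose $W$ into simple cycles. Call a cycle *frequent* if it occurs at least $m/(4ND)$ times. Some cycle $\sigma$ through $e$ is frequent. A *packet* consists of copies of one cycle with total left length exactly $D$.

*Case 1: the vector of some frequent cycle $\tau$ is not parallel to that of $\sigma$.* By Cramer's rule, the vector of $\omega$ is an integer combination of those of $\sigma$ and $\tau$. So there is a constant $\delta>0$ such that, for all $t\le\delta m$, the vector of $W$ is the sum of $t$ copies of $\omega$ and a multiset of simple cycles.

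Let $\ell$ be the left length of $\omega$. Take any set $T\ni s_0$ of $t\le\delta m$ integers in $[s_0,s_m-\ell-ND]$ that are congruent to $s_0$ modulo $q$. Concatenate the $t$ copies of $\omega$. Insert packets into each copy but the last, after its first arc, so that the first arcs produce the positions of $T$. This requires left length
$$\max T-s_0-(t-1)\ell\ \le\ L-t\ell-ND.$$
The packets supply this much, since forming them leaves over left length less than $ND$. Insert all remaining cycles into the last copy, again after its first arc. Thus $T$ is coverable.

Consequently, once the last $O(1)$ elements of $S$ are removed, any $\lfloor\delta m\rfloor-1$ or fewer of the others form a uniform set.

*Case 2: all frequent cycles are parallel to $\sigma$.* The cycles not parallel to $\sigma$ have total left length at most $m/4\le L/4$. All packets of parallel cycles have the same vector. Reserve one copy of each cycle that occurs, and convert as many of the other parallel cycles as possible into packets of $\sigma$.

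The unconverted cycles form a connected Eulerian multigraph, and hence a closed walk $W'$. Its left length is at most $L/4+2ND<L/2$. Placing the new copies of $\sigma$ before $W'$ covers the whole residue class of $s_0$ in $[s_0,s_0+L/2]$. Placing them after $W'$ covers it in $[s_0+L/2,s_m]$. So $S$ is a union of two uniform sets. □

## 4 The Coverable Sets of a Context-Free Grammar

The structure theorem is stated for the first half of the horizon. Applied to the reversed grammar, it describes the second half.

**Theorem 1.** *For every grammar $G$ and letter $a$ there are constants $q,C$ with the following property. Let $V$ be the set of coverable positions $i\le\lceil n/2\rceil$ with $i\equiv r\pmod q$. There is a value $j\in\{0,2,3,\dots\}\cup\{\infty\}$, depending only on $r$ and $n$ modulo $q$, such that:*

*(a) every coverable subset of $V$ is a union of at most $C$ sets, each uniform or in $\mathcal F_j$;*

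*(b) every member of $\mathcal F_j$ contained in $V$ is a union of at most $C$ coverable sets;*

*(c) if $j\ne0$, then $V$ contains every $i\equiv r\pmod q$ with $C\le i\le\lceil n/2\rceil$.*

*Proof.* Take $q$ from Lemma 5. If there is a free tower, let $j=\infty$. Lemma 3 then proves the theorem, as the positions of $V$ below $i_0$ can be covered one at a time.

Suppose that there is no free tower. Then no non-terminal $X$ that derives a $\bullet$ satisfies $X\Rightarrow^*\alpha X\beta X\gamma$, since such an $X$ would be left-elastic and would carry $\bullet$ on the left. Hence the components in any tower are distinct, and the orders of critical towers are bounded. Let $j$ be the largest order, or $0$ if there is no critical tower. Lemma 4 gives (b) and (c).

To prove (a), take a parse tree of a word that covers $S\subseteq V$. In a component that derives a $\bullet$, no node has both children in that same component. The nodes of such components therefore split into maximal downward paths within one component, which we call *spines*.

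For $i\in S$, follow the path from the root to leaf $i$. For each spine visited, record its component, whether the path leaves it at its last node, and through which child it leaves. There are $O(1)$ possible records, so we may assume that all of $S$ has the same record.

Call an exit at a node other than the last a *side exit*. The other exits leave no choice of path. If there is no side exit, then $|S|\le1$. Otherwise, let $K_k,\dots,K_1$ be the components with side exits, from the root down. With their exit sides, they define a tower. All of $S$ lies below a single $K_k$-spine. Each subtree entered by a side exit from a $K_h$-spine contains just one $K_{h-1}$-spine leading to $S$, or just one element of $S$ if $h=1$.

If the tower is rigid, Lemma 5 applies. Otherwise it is critical, of order $j'\le j$. Put $j_h=j'-2(k-h)$. We show by induction that the part $S'\neq\emptyset$ of $S$ below one $K_h$-spine satisfies $\rho_{j_h}(S')=O(1)$.

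The subtrees hanging on the left of this spine are nonempty and precede $S'$. So there are fewer than $\min S'$ of them. They cut the spine into at most $\min S'$ stretches in which all subtrees hang on the right. In each stretch, at most $|K_h|$ hanging subtrees contain $\bullet$. Otherwise a repeated label would give a pump with empty left side and $\bullet$ on its right side, which a critical tower excludes. Thus $O(\min S')$ hanging subtrees meet $S'$. If $j_h\ge2$, we obtain $\rho_{j_h-2}(S')=O(\min S')$, and (1) completes the step.

If $j_h=1$, then $h=1$ and $K_1$ is not right-elastic. By (E2), every stretch has at most $|K_1|$ steps. By (E1), every subtree hanging on the right has fewer than $p$ letters. These subtrees together occupy an interval of length $O(\min S')$. Hence $S'$ meets $O(1)$ dyadic intervals, as required.

Taking $h=k$ and using $\mathcal F_{j'}\subseteq\mathcal F_j$ proves (a). □

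## 5 Implications for Shift Scheduling Problems

We read letters as activities and the words of $L_n$ as legal shifts. Given integer demands $d_{ia}\ge0$, Dantzig's model for the minimum workforce is
$$\min\sum_{w\in L_n}x_w\quad\text{s.t.}\quad\sum_{w:\,w_i=a}x_w\ge d_{ia}\ \ \forall i,a,\qquad x_w\in\mathbb Z_{\ge0}.\tag{3}$$
By [5, 11], the value of its linear relaxation is given by a linear program with $O(n^3)$ variables.

### 5.1 The Integrality Gap

To round arbitrary demands by induction, we need slightly more than a bounded gap. A *fractional cover* of a demand vector $d$ puts nonnegative weights on the members of a family, so that the members containing $i$ have total weight at least $d_i$.

**Definition 5 (Roundable Families).** *Let $\gamma$ be a positive integer. A family $\mathcal F$ on a finite set is $\gamma$-roundable if the following holds for every integer $m\ge1$. Whenever integer demands $0\le d_i\le m$ have a fractional cover of weight $z$, there are* layers *$U_1,\dots,U_{\gamma m}$ such that each $i$ lies in at least $d_i$ of them and $\sum_l\rho_{\mathcal F}(U_l)\le\gamma z$.*

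Such demands then have an integer cover of size at most $\gamma z$. The subsets of the classes of a partition form a $1$-roundable family, with layers $U_l=\{i:d_i\ge l\}$.

The next proof uses filtering [9] and the rounding of cumulative sums, as in [3].

**Lemma 6.** *Consider finitely many sets, called* cells, *each with a depth $h\ge0$. Suppose that cells of equal depth are disjoint and that each cell of depth $h+1$ lies in a cell of depth $h$, its parent. Let $\mathcal F$ be $\gamma$-roundable, and let each of its members meet at most one cell of each depth. Then*
$$\mathcal F'=\{S:\ S\text{ lies in a cell of some depth }h\text{ and }\rho_{\mathcal F}(S)\le2^h\}$$
*is $6\gamma$-roundable.*

*Proof.* Let $x$ be a fractional $\mathcal F'$-cover of $d\le m$ with weight $z$. Write $h(v)$ for the depth of a cell $v$. Assign each set $S$ of the cover to a cell $v$ that witnesses $S\in\mathcal F'$, and write $S$ as a union of at most $2^{h(v)}$ *pieces* from $\mathcal F$.

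*Rounding the cells.* Let $M_v$ be twice the weight assigned to $v$ and its ancestors. Put
$$\ell_v=\lfloor M_v+\theta\rfloor-\lfloor M_{\mathrm{parent}(v)}+\theta\rfloor,$$
where a missing parent has $M=0$. Averaging over $\theta\in[0,1)$ gives a choice with $\sum_v\ell_v\le2z$. Then replace each $\ell_v$ by $\min(\ell_v,m)$. Every downward path of cells with assigned weight at least $d_i/2$ has $\sum\ell_v\ge d_i$.

*Distributing the demands.* Let $d_i>0$. On the path of cells containing $i$, let $u(i)$ be the first cell such that the sets assigned to it and its ancestors cover $i$ with weight at least $d_i/2$. The part of the path from $u(i)$ downward has assigned weight at least $d_i/2$. We can therefore distribute $d_i$ greedily, from $u(i)$ downward, into integers $d_i^v\le\ell_v$.

*Covering each cell.* For every $S$ assigned to $v$ or an ancestor of $v$, give weight $2x_S$ to each piece of $S$ that meets $v$. By the choice of $u(i)$, this is a fractional $\mathcal F$-cover of $d^v$. Let $z_v$ be its weight. A piece meets at most one cell per depth, so
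$$\sum_v2^{-h(v)}z_v\le\sum_S2x_S\left(1+\tfrac12+\tfrac14+\cdots\right)=4z.$$
Roundability gives $\gamma\ell_v$ layers for $d^v$, which we restrict to the support of $d^v$. Each such layer $U$ satisfies $\rho_{\mathcal F'}(U)\le1+2^{-h(v)}\rho_{\mathcal F}(U)$. Over all cells, these values sum to at most $2\gamma z+4\gamma z$.

*Merging the layers.* Number the layers of each cell consecutively, continuing after those of its ancestors. The layers containing $i$ belong to the cells from $u(i)$ to the last cell used for $i$. The greedy distribution filled all these cells but the last, so their values $\ell_v$ sum to at most $2m$. Hence the layers containing $i$ have distinct numbers modulo $2\gamma m$. Merge layers with congruent numbers. This preserves the coverage and does not increase the sum of the values $\rho_{\mathcal F'}$. Finally, add empty layers as needed. □

**Theorem 2.** *For every context-free grammar $G$ there is a constant $C_G$ such that, for every horizon $n$ and all feasible demands, the optimum of (3) is at most $C_G$ times the optimum of its linear relaxation.*

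*Proof.* We can staff each letter, each half of the horizon and each residue class separately, at the cost of a constant factor. So consider demands for one letter on a set $V$ as in Theorem 1, and restrict all families to $V$.

The families $\mathcal F_0$, $\mathcal F_1$ and $\mathcal F_\infty$ come from partitions and are $1$-roundable. By Lemma 6 with the cells $V\cap[2^h,\infty)$, every other $\mathcal F_j$ is $6^{\lfloor j/2\rfloor}$-roundable.

We next treat uniform sets. An *$h$-segment* is a progression in $V$ with difference $q$ in which all subsets of size at most $2^h$ are coverable. Starting from the singletons of $V$, build the cells of depths $h=\lceil\log_2n\rceil,\dots,0$ as follows. Scan the preceding partition from left to right, and merge consecutive classes for as long as their union is an $h$-segment.

By this greedy rule, no $h$-segment contains two whole cells of depth $h$. It therefore meets at most three. Let $\mathcal U$ consist of the sets that, for some $h$, have at most $2^h$ elements and lie in a cell of depth $h$. These sets are coverable, and $\mathcal U$ is $6$-roundable by Lemma 6 applied to $\mathcal F_0$. A uniform set $S$ with $2^h\le|S|<2^{h+1}$ lies in an $h$-segment, so it is a union of at most six members of $\mathcal U$.

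By Theorem 1(a), a fractional solution of value $z$ now gives a fractional cover by $\mathcal U\cup\mathcal F_j$ of weight $O(z)$. Assign each position to one of these two families that supplies at least half of its demand. Double the weights and round the two families separately. This gives an integer cover by $O(z)$ sets. By Theorem 1(b), each of them can be replaced by $O(1)$ shifts. □

### 5.2 Round-the-Clock Service

Let $W(n)$ be the least number of shifts that together perform activity $a$ in every coverable period. Define
$$E_1(t)=2^t,\qquad E_{k+1}(0)=1,\qquad E_{k+1}(t+1)=E_k(E_{k+1}(t)),$$
and let $\lambda_k(n)=\min\{t:E_k(t)\ge n\}$. These functions form the inverse Ackermann hierarchy $\log n,\log^*n,\log^{**}n,\dots$. Such growth rates are known to arise from iterated Schreier conditions in Banach space theory [4]. We prove the estimate that we need.

**Lemma 7.** *Let $j\in\{2k-1,2k\}$ and $q$ be fixed. A progression $P$ with difference $q$, bounded first term and last term $\Theta(n)$ has $\rho_j(P)=\Theta(\lambda_k(n))$.*

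*Proof.* Each block $[E_k(t),E_k(t+1))$ belongs to $\mathcal F_j$. For $k=1$, it is a dyadic interval. For $k>1$, it is $[x,E_{k-1}(x))$ with $x$ a power of two, and it is covered by $x$ blocks of level $k-1$. This gives the upper bound.

For the lower bound, by Lemma 1 it suffices to show that a progression in $\mathcal F_j$ with difference $q$ and endpoints $x\le y$ satisfies $\lambda_k(y)\le\lambda_k(x)+O(1)$. For $k=1$, this follows from $y\le(q+1)x$. For $k>1$, Lemma 1 cuts the progression into at most $4x$ progressions in $\mathcal F_{j-2}$. By induction, $\lambda_{k-1}(y)=O(x)$. So either $y$ is bounded, or $y\le E_{k-1}(E_{k-1}(x))$, in which case $\lambda_k(y)\le\lambda_k(x)+2$. □

**Theorem 3.** *For every context-free grammar there is a modulus such that, on each residue class of $n$, the workforce $W(n)$ is $O(1)$, $\Theta(n)$, or $\Theta(\lambda_k(n))$ for some $k\ge1$. Each of these orders occurs for some grammar.*

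*Proof.* The value $W(n)$ lies between the maximum and the sum of the $O(1)$ values $\rho_{\mathcal C}(V)$, taken over both halves and all residues. It suffices to classify one of them.

For $i\in V$, let $f(i)$ be the largest size of a coverable progression in $V$ with difference $q$ that contains $i$. Every uniform $S\subseteq V$ satisfies
$$|S|\le f(i)\qquad\text{for all }i\in S.\tag{4}$$
A finite transducer can guess such a progression in a word and mark the positions before, within and after it. By Parikh's theorem [10], the feasible triples (horizon, first term, last term) form a semilinear set. Hence $f$ is Presburger definable as a function of $(n,i)$, and so it is affine on each of finitely many regions defined by linear inequalities and congruences [7].

Fix a residue class of $n$ for a suitable modulus, and let $n$ be large. Then $V$ splits into $O(1)$ progressions of constant difference, which we call *ranges*. Their endpoints are affine in $n$, and $f$ is affine in $(n,i)$ on each. In particular, each endpoint, each value of $f$ at an endpoint, and the size of each range is either constant or $\Theta(n)$. We distinguish cases by the value $j$ of Theorem 1.

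*Case $j=\infty$.* Here $\rho_{\mathcal C}(V)=O(1)$.

*Case $j=0$.* By Theorem 1(a) and (4), $\rho_{\mathcal C}(V)=\Omega(\sum_{i\in V}1/f(i))$. On the other hand, a set of diameter $O(b)$ on which $f\ge b$ needs only $O(1)$ shifts. To see this, choose a coverable $b$-term progression through each of its points, and note that a minimal subcover uses no point more than twice.

A range therefore needs $O(1)$ shifts unless it has $\Theta(n)$ points and the minimum of $f$ on it is constant. If $f$ is constant on such a range, we get $\rho_{\mathcal C}(V)=\Theta(n)$. Otherwise $f$ has a constant nonzero slope on it, and the range contributes $\Theta(\log n)$ to the sum. It also needs only $O(\log n)$ shifts, because each part with $b\le f<2b$ has diameter $O(b)$. So $\rho_{\mathcal C}(V)$ is $O(1)$, $\Theta(\log n)$ or $\Theta(n)$.

*Case $2\le j<\infty$.* Suppose that some range has a constant endpoint $i$ with $f(i)=\Theta(n)$. Then one shift covers all of $V$ outside $O(1)$ dyadic intervals, and Theorem 1(b) gives $\rho_{\mathcal C}(V)=O(1)$.

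Otherwise $f(i)=O(i)$ at all endpoints, and hence everywhere. By (4) and (1), every uniform set then has $\rho_2=O(1)$. Theorem 1 and Lemma 7 give
$$\rho_{\mathcal C}(V)=\Theta(\rho_j(V))=\Theta(\lambda_{\lceil j/2\rceil}(n)).$$

*All orders occur.* Let $a=1$. The languages $1^*$ and $0^*10^*$ have $W(n)=1$ and $W(n)=n$. For $\lambda_k$, nest Example 1, with start symbol $X_k$:
$$X_0\to1,\qquad X_h\to0X_hX_{h-1}\mid X_h0\mid\varepsilon\quad(1\le h\le k).$$
All periods after the $k$-th are coverable. An $X_h$-spine with $t$ hanging copies of $X_{h-1}$ emits $t$ zeros before all its ones. By (1) and induction, every coverable set has $\rho_{2k}=O(1)$. Lemma 7 gives $W(n)=\Omega(\lambda_k(n))$.

Conversely, $X_k,\dots,X_1$ with $\bullet=1$ form a critical tower of order $2k$. The proofs of Lemmas 2 and 4 do not use normal form and apply with $p=1$. Hence $O(\lambda_k(n))$ shifts cover the first half. For large $n$, two shifts of the form $0^*1^*0^*$ cover the second half. □

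For instance, no context-free grammar has $W(n)=\Theta(\sqrt n)$ or $W(n)=\Theta(\log\log n)$.

### 5.3 Period-Dependent Wages

In the model of [11], a shift costs the sum of wages $c_i$ over the periods in which it works. For arbitrary wages, Theorem 2 fails.

**Theorem 4.** *Let the shifts be the words $w0^t$, where $w\in\{0,1\}^*$ is a palindrome that begins with the work letter $1$. For this context-free language, the worst integrality gap over all demands and all wages $c_i\ge0$ is $\Theta(\log n)$.*

*Proof.* The upper bound holds for every set multicover instance [12]. For the lower bound we embed the standard gap instance of set cover. Its elements are the $N=2^k-1$ nonzero vectors of $\mathbb F_2^k$, and its sets $S_1,\dots,S_N$ are the complements of the linear hyperplanes. It has a fractional cover of weight less than $2$, while every cover needs $k$ sets. Take $k$ largest with $7N^2<n$.

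Number the periods from $0$, and identify the elements with the periods in $D=(N,2N]$. These have demand one, and all others have demand zero. Put $t_l=7Nl$ and
$$A_l=\{0,t_l\}\cup S_l\cup(t_l-S_l),\qquad A=\textstyle\bigcup_lA_l.$$
Let $c_0=1$, let $c_i=0$ elsewhere in $A$, and let $c_i=k$ outside $A$. Each $A_l$ is the work set of a legal shift of cost one. The linear optimum is thus less than $2$.

A shift that works outside $A$ costs at least $k$. Any other shift costs one, and its work set is symmetric under $i\mapsto t-i$, where $t\in A$ is its last work period. There are three possibilities:

- If $t=t_l$, the shift covers only a subset of $S_l$ in $D$.
- If $t\in t_l-S_l$, it covers nothing in $D$, because $[t_l-4N,t_l-2N)$ misses $A$.
- If $t\in D\cup\{0\}$, it covers at most one element of $D$.

In each case, the elements covered lie in a single $S_l$. So every integer solution costs at least $k=\Omega(\log n)$. □

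The same instance gives a logarithmic gap for the number of employees if work is forbidden outside $A$. Theorem 2 therefore does not extend to arbitrary domain restrictions either.

## 6 Conclusion

For a fixed grammar, the linearization studied in [11] determines the minimum workforce up to a constant factor, for every horizon and all demands. The reason is that, up to bounded unions, a grammar can express only intervals with capacities and nested Schreier conditions at the two ends of the horizon. Two questions remain open. We have not estimated the best constant $C_G$ in terms of the size of $G$. We also do not know whether the gap stays bounded when wages are paid per period of work but do not vary over time.
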